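# Exact Intersection Formulae for Almost Every Translation in Separable Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intersection formula of nonsmooth analysis estimates normals to an intersection only from above. We prove an exact formula for closed subsets $C_1,C_2$ of a separable Banach space. For almost every $y$ with respect to a nondegenerate Gaussian measure, and at every point where $C_1-y$ and $C_2$ satisfy the metric inequality, the $\hat G$-normal cone to their intersection is generated by limits of sums of Dini subgradients of the two distance functions, taken at a common point of the intersection. No convexity, regularity, compactness or definability is assumed. If $C_1$ is epi-Lipschitzian, then for almost every $y$ each $\hat G$-normal is a limit of sums of Dini normals at common points, with no qualification condition. The proofs use marginal functions and a variational principle in which a single perturbation serves almost all problems of a family. Sum and chain rules follow.

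## 1. INTRODUCTION

Let $C_1$ and $C_2$ be closed subsets of a Banach space $X$ and let $x_0\in C_1\cap C_2$. Much of nonsmooth calculus is derived from the inclusion

$$\partial_A d(x_0,C_1\cap C_2)\subset k\,[\partial_A d(x_0,C_1)+\partial_A d(x_0,C_2)],\tag{1.1}$$

where $k>0$ and $\partial_A$ is the approximate subdifferential. This inclusion bounds the normals to the intersection but does not compute them. We look for a formula that does, for sets without any regularity.

Formulae of type (1.1) were obtained by Rockafellar [22] and Ioffe [13] for an epi-Lipschitzian set, and by Clarke and Raïssi [5] for a compact subset of a Hilbert space, in each case under a condition on the relative position of the sets. Jourani [16] proved (1.1) in every Banach space when the sets are strongly independent, and also when one of them is compactly epi-Lipschitzian and they are independent, that is,

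$$\partial_A d(x_0,C_1)\cap(-\partial_A d(x_0,C_2))=\{0\}.$$

These hypotheses serve to produce the *metric inequality*

$$d(u,C_1\cap C_2)\le a\,[d(u,C_1)+d(u,C_2)]\qquad\text{for all }u\text{ near }x_0.\tag{1.2}$$

This property is now also called subtransversality, and it alone implies (1.1); see [15, 18].

The corresponding inclusion for normal cones is an equality for Clarke regular sets [23, Theorem 6.42], but not in general. The fuzzy calculus [9, 12, 24] approximates a normal to the intersection by a sum of elementary normals taken at two *different* points. Such a sum need not be normal to the intersection, so the result is again an upper estimate. Exact rules for Fréchet subgradients at a given point require further hypotheses [11, 20]. For tame data, theorems of Sard type show that almost every perturbation of a problem is well behaved [8, 14]. Sard's theorem, however, already fails for $C^1$ functions [25].

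We show that for almost every translation the two points in the fuzzy calculus can be made to coincide. Let $X$ be separable and put

$$C(y)=(C_1-y)\cap C_2,\qquad \Sigma(y,x)=\limsup_{u\to x,\ u\in C(y)}\,[\partial^-d(u+y,C_1)+\partial^-d(u,C_2)],\tag{1.3}$$

where $\partial^-$ is the Dini subdifferential. There are three main results.

First (Theorem 4.2), let $X$ carry a nondegenerate Gaussian measure. For almost every $y$, and at every $x\in C(y)$ where $C_1-y$ and $C_2$ satisfy the metric inequality, there is $k>0$ such that

$$k^{-1}\partial_A d(x,C(y))\subset\Sigma(y,x)\subset 2\,\partial_A d(x,C(y)).\tag{1.4}$$

Thus $\Sigma(y,x)$ generates the $\hat G$-normal cone to $C(y)$ exactly. In (1.1) one passes to the limit and then adds, whereas in (1.4) one adds and then passes to the limit. The order matters: the conical form of (1.1) can be strict, at some point, for almost every translation (Example 6.2). We have not found (1.4) in the literature, even for $X=\mathbb R^n$.

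Second (Theorem 4.4), suppose that $C_1$ is epi-Lipschitzian. Then for almost every $y$, every $\hat G$-normal to $C(y)$ is a limit of sums of Dini normals at common points, with no qualification condition. In finite dimensions this is again an exact formula. Formula (1.1) itself may fail for a set of translations of positive measure in this situation (Example 6.4).

Third (Theorem 5.2), the fuzzy sum rule for a locally Lipschitz function and a lower semicontinuous function holds at common points for $\mu$-almost every translation, for all such pairs, if and only if Rademacher's theorem holds for the measure $\mu$.

Nothing is asserted about a prescribed translation, and Example 6.1 shows that nothing can be.

In [16], intersection formulae are used to study marginal functions. We argue in the opposite direction. It is known that a subgradient of a marginal function is a multiplier at any solution (see, e.g., [20]), and that problems with finitely many inequality constraints are calm for almost every right-hand side [4]. The obstacle in infinite dimensions is that the relevant problems have no solutions. The Borwein–Preiss principle [3] and its parametric version [10] supply solutions through a perturbation which depends on the parameter, and the marginal function is then lost. Theorem 3.1 supplies one perturbation for almost all parameters.

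Throughout the rest of the paper, $X$ and $Y$ are separable real Banach spaces, with closed unit balls $B_X$ and $B_Y$. Products carry the sum norm. For a subspace $L\subset X$ we write $\|x^*\|_L$ for the norm of the restriction of $x^*$ to $L$. The upper limit of a family of subsets of $X^*$ is the set of weak-star limits of *sequences* of their elements. The notation $u\xrightarrow{g}x$ means that $u\to x$ and $g(u)\to g(x)$.

## 2. PRELIMINARIES

Let $f\colon X\to\,]-\infty,+\infty]$ be finite at $x$. Its lower Dini derivative and Dini subdifferential are

$$d^-f(x,h)=\liminf_{h'\to h,\ t\downarrow0}t^{-1}(f(x+th')-f(x)),$$

$$\partial^-f(x)=\{x^*\in X^*:\langle x^*,h\rangle\le d^-f(x,h)\ \ \forall h\in X\}.$$

If $f$ is Lipschitz near $x$, one may keep $h'=h$. The Fréchet subdifferential $\partial_Ff(x)$ consists of the $x^*$ with $f(x+h)\ge f(x)+\langle x^*,h\rangle+o(\|h\|)$. We constantly use two elementary facts, valid for both subdifferentials:

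- $\partial^-f(x)+\partial^-g(x)\subset\partial^-(f+g)(x)$;
- if $f\le g$ near $x$ and $f(x)=g(x)$, then $\partial^-f(x)\subset\partial^-g(x)$.

For a closed set $S$ and $x\in S$, the set $\partial^-d(x,S)$ is convex and contains $0$. As in [13, 16], $\partial_A$ denotes Ioffe's approximate subdifferential, and we put

$$N^-(S,x)=\bigcup_{\lambda>0}\lambda\,\partial^-d(x,S),\qquad \hat N_G(S,x)=\bigcup_{\lambda>0}\lambda\,\partial_Ad(x,S),$$

$$\hat\partial_Gf(x)=\{x^*:(x^*,-1)\in\hat N_G(\operatorname{epi}f,(x,f(x)))\}.$$

Elements of $N^-(S,x)$ are called Dini normals. In finite dimensions, $N^-$ is the Fréchet normal cone, $\hat N_G$ is the limiting normal cone and $\hat\partial_G$ is the limiting subdifferential. The next theorem contains all that we need about $\partial_A$.

**THEOREM 2.1** ([13]; see [16, Theorem 2.1]).

(a) *Let $S$ be closed and $x\in S$. Then $\partial_Ad(x,S)\subset B_{X^*}$. Moreover, $x^*\in\partial_Ad(x,S)$ if and only if, for every finite dimensional subspace $L$ and every $\varepsilon>0$, there are $z\in S$ and $z^*\in X^*$ such that $\|z-x\|<\varepsilon$, $\|z^*-x^*\|_L<\varepsilon$ and*

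$$\langle z^*,h\rangle\le d^-d(\cdot,S)(z,h)+\varepsilon\|h\|\qquad\forall h\in L.$$

(b) *If $f$ is Lipschitz near $x$, then $\limsup_{u\to x}\partial^-f(u)\subset\partial_Af(x)=\hat\partial_Gf(x)$.*

*Remark.* The distance functions for two equivalent norms satisfy $d\le c\,d'$ for a constant $c$. Hence $\partial d(x,S)\subset c\,\partial d'(x,S)$ for $x\in S$, where $\partial$ is $\partial^-$, $\partial_F$ or, by (a), $\partial_A$. A renorming therefore changes only unspecified constants. Every separable Banach space has an equivalent norm which is Gâteaux differentiable off the origin, and one which is Fréchet differentiable off the origin if the dual is separable [7].

**DEFINITION 2.2.** A Borel probability measure $\mu$ on $Y$ is a *Rademacher measure* if every Lipschitz function $Y\to\mathbb R$ is Gâteaux differentiable $\mu$-almost everywhere.

By a Gaussian measure we always mean a nondegenerate one. We use the following known facts.

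- Every Gaussian measure is a Rademacher measure [21].
- For a Gaussian measure $\mu$, the vectors $e$ such that all translates of $\mu$ along $\mathbb Re$ are equivalent to $\mu$ form a dense subspace, the Cameron–Martin space [1].
- In finite dimensions, Gaussian measures have the same null sets as Lebesgue measure.
- The projection of a Borel subset of $Y\times X$ onto $Y$ is analytic, and analytic sets are measurable for the completion of every $\sigma$-finite Borel measure [17].

For a closed set $G\subset Y\times X$ we write $S(y)=\{x:(y,x)\in G\}$.

**DEFINITION 2.3.** (a) The multivalued function $S$ is *calm* at $(y,x)\in G$, with constant $\kappa$, if there is $r>0$ such that

$$d(u,S(y))\le\kappa\|v-y\|\qquad\text{for all }v\in Y,\ u\in S(v)\cap(x+rB_X).\tag{2.1}$$

(b) $S$ is *monotone* if there is a convex cone $K\subset Y$ with nonempty interior such that $S(y)\subset S(y+h)$ for all $y\in Y$ and $h\in K$.

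Since $d(u,S(y))\le r$ in (2.1), it is enough to check calmness for $v$ near $y$, at the cost of increasing $\kappa$.

Finally, a set $C$ is *epi-Lipschitzian* at $x_0\in C$ [22] if there are $h\in X$ and $r>0$ such that

$$C\cap(x_0+rB_X)+t(h+rB_X)\subset C\qquad\forall t\in\,]0,r[.$$

## 3. MARGINAL FUNCTION

We begin with the variational principle. It is modelled on that of Borwein and Preiss [3], with finite sets of centres in place of single centres.

**THEOREM 3.1.** *Let the norm of $X$ be Gâteaux differentiable off the origin, let $\mu$ be a Borel probability measure on $Y$, and let $\Phi\colon Y\times X\to\,]-\infty,+\infty]$ be lower semicontinuous and bounded below. For each $\eta>0$ there is an $\eta$-Lipschitz function $\psi\colon X\to[0,\eta]$ such that:*

(i) *$\partial^-(-\psi)(x)\ne\emptyset$ for all $x$, and $\partial_F(-\psi)(x)\ne\emptyset$ for all $x$ if the norm is Fréchet differentiable off the origin;*

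(ii) *for $\mu$-almost every $y$ such that $\Phi(y,\cdot)\not\equiv+\infty$, the function $\Phi(y,\cdot)+\psi$ attains its minimum.*

*Proof.* For a bounded continuous function $\theta$ on $X$, put $m_\theta(y)=\inf_x[\Phi(y,x)+\theta(x)]$. Each set $\{m_\theta<c\}$ is the projection of a Borel set, so $m_\theta$ is $\mu$-measurable. Let $\Omega=\{m_0<+\infty\}$. Fix a dense sequence $(z_j)$ in $X$ and set

$$q_J(x)=\min\{1,\|x-z_1\|^2,\dots,\|x-z_J\|^2\}.$$

The functions $q_J$ are $2$-Lipschitz and decrease pointwise to $0$.

Let $\varepsilon_1=\eta/4$, $\varepsilon_{n+1}=4^{-n}\varepsilon_n/8$ and $\psi_0=0$. Suppose that $\psi_{n-1}$ has been defined. As $J\to\infty$, the marginal function associated with $\psi_{n-1}+\varepsilon_nq_J$ decreases to $m_{\psi_{n-1}}$ at each point of $\Omega$. We may thus choose $J_n$ so that, with $\psi_n=\psi_{n-1}+\varepsilon_nq_{J_n}$, the set

$$E_n=\{y\in\Omega:\ m_{\psi_n}(y)\ge m_{\psi_{n-1}}(y)+4^{-n}\varepsilon_n/4\}$$

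has measure less than $2^{-n}$. Put $\psi=\sum_n\varepsilon_nq_{J_n}$. Since $\sum_n\varepsilon_n\le\eta/2$, the function $\psi$ is $\eta$-Lipschitz and takes values in $[0,\eta]$. Moreover,

$$0\le\psi-\psi_n\le2\varepsilon_{n+1}=4^{-n}\varepsilon_n/4.$$

Fix $x$. The function $q_{J_n}$ is a minimum of finitely many differentiable functions. The derivative $a_n^*$ of one which is active at $x$ satisfies $\|a_n^*\|\le2$ and $-a_n^*\in\partial^-(-q_{J_n})(x)$. The Lipschitz constants of $\psi-\psi_n$ tend to zero, and so $-\sum_n\varepsilon_na_n^*\in\partial^-(-\psi)(x)$. The same argument applies to $\partial_F$. This proves (i).

Now let $y\in\Omega\setminus E_n$ and suppose that $\Phi(y,x)+\psi(x)<m_\psi(y)+4^{-n}\varepsilon_n/2$. Then

$$m_{\psi_{n-1}}(y)+\varepsilon_nq_{J_n}(x)\le\Phi(y,x)+\psi(x)<m_{\psi_n}(y)+\tfrac34\,4^{-n}\varepsilon_n<m_{\psi_{n-1}}(y)+4^{-n}\varepsilon_n.$$

Hence $x$ lies within $2^{-n}$ of the finite set $\{z_1,\dots,z_{J_n}\}$. By the Borel–Cantelli lemma, almost every $y\in\Omega$ belongs to only finitely many $E_n$. For such $y$, every minimizing sequence of $\Phi(y,\cdot)+\psi$ is totally bounded. It has a convergent subsequence, and (ii) follows by lower semicontinuity. ∎

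For the rest of this section, $G\subset Y\times X$ is nonempty and closed, and $\mu$ is a Rademacher measure on $Y$. Given an $\ell$-Lipschitz function $p\colon X\to\mathbb R$ which is bounded below, we consider

$$m(y)=\inf\{p(x):x\in S(y)\},\qquad m_k(y)=\inf_{v\in Y}\{m(v)+k\|v-y\|\}\quad(k\in\mathbb N).\tag{3.1}$$

The function $m_k$ is finite and $k$-Lipschitz, and $m_k\le m_{k+1}\le m$. The equality $m_k(y)=m(y)$ holds exactly when $m(v)\ge m(y)-k\|v-y\|$ for all $v$.

**LEMMA 3.2.** *For $\mu$-almost every $y$ the following holds. If $x\in S(y)$, $k\ge\ell$, $p(x)=m(y)=m_k(y)$ and $x^*\in\partial^-(-p)(x)$, then there is $y^*\in Y^*$ with*

$$(y^*,x^*)\in k\,\partial^-d((y,x),G).$$

*If $\dim Y<\infty$, the same is true with $\partial_F$ in both places.*

*Proof.* Let $y$ be a point of Gâteaux differentiability of all the $m_k$, and let $y^*=\nabla m_k(y)$. The function $(v,u)\mapsto m_k(v)-p(u)$ is $k$-Lipschitz and nonpositive on $G$. It is therefore majorized everywhere by $k\,d((v,u),G)$, with equality at $(y,x)$. Its Dini subdifferential at $(y,x)$ contains $(y^*,x^*)$. If $\dim Y<\infty$, then $y^*$ is a Fréchet derivative, which gives the last assertion. ∎

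The next lemma uses the argument by which cone-monotone functions are shown to be differentiable [2].

**LEMMA 3.3.** *If $S$ is monotone and $\mu$ is Gaussian, then for almost every $y$ with $S(y)\neq\emptyset$ we have $m_k(y)=m(y)$ for all large $k$.*

*Proof.* Choose $e$ in the Cameron–Martin space with $e+B_Y\subset K$. For every $h$ we have $\|h\|e-h\in K$, whence

$$m(y+h)\ge m(y+\|h\|e).\tag{3.2}$$

Let $A$ be the set of $y$ such that $m_k(y)<m(y)<+\infty$ for all $k$. Suppose that $m(y)<+\infty$ and that $t\mapsto m(y+te)$ has a finite right derivative at $0$. By (3.2) there is $c$ such that $m(y+h)\ge m(y)-c\|h\|$ for small $h$. Since $m$ is bounded below, this holds for all $h$ with a larger $c$. So $y\notin A$.

The function $m$ is nonincreasing on each line in the direction $e$. By Lebesgue's theorem, $A$ meets each such line in a null set. The set $A$ belongs to the $\sigma$-algebra generated by the analytic sets, and so does $\{(y,t):y+te\in A\}$. Fubini's theorem gives $\mu(A-te)=0$ for some $t$, and hence $\mu(A)=0$. ∎

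We now come to the main step. The use of the distance to a finite dimensional subspace as a penalty is taken from Ioffe's work (see [13, 16]).

**LEMMA 3.4.** *Let the norm of $X$ be Gâteaux differentiable off the origin. Fix $u^*\in B_{X^*}$, $\varepsilon\in\,]0,1[$, and a subspace $L$ which is finite dimensional or equal to $X$. For $\mu$-almost every $y$ the following holds. Let $z\in S(y)$ satisfy*

$$d(u,S(y))\ge\langle u^*,u-z\rangle-\varepsilon\|u-z\|\qquad\text{for all }u\in z+L\text{ near }z,\tag{3.3}$$

*and suppose that one of the following conditions holds:*

(a) *$S$ is calm at $(y,z)$ with an integer constant $\kappa\ge1$;*

(b) *$S$ is monotone and $\mu$ is Gaussian.*

*Then there are $x\in S(y)$, $k\in\mathbb N$ and $(y^*,x^*)\in k\,\partial^-d((y,x),G)$ such that*

$$\|x-z\|<\varepsilon,\qquad\|x^*\|\le7,\qquad\|x^*-u^*\|_L\le3\varepsilon.$$

*In case* (a) *one may take $k=9\kappa$. If $\dim Y<\infty$ and the norm of $X$ is Fréchet differentiable off the origin, then $\partial^-$ may be replaced by $\partial_F$.*

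*Proof.* We proceed in four steps.

*Step 1: the exceptional set.* Let $D$ be a countable dense subset of $X$. For $a\in D$ and rational $\rho,\eta\in\,]0,\varepsilon[$, put

$$\begin{aligned}\varphi(u)={}&-\langle u^*,u-a\rangle+2\varepsilon(\|u-a\|^2+\eta^2)^{1/2}\\&+3(d(u-a,L)^2+\eta^2)^{1/2}+2(\|u-a\|-\rho/4)^+.\end{aligned}$$

This function is $8$-Lipschitz and bounded below. Apply Theorem 3.1, with this $\eta$, to the function equal to $\varphi(u)$ for $(v,u)\in G$ and to $+\infty$ elsewhere. We obtain $\psi$, and $p=\varphi+\psi$ is $9$-Lipschitz.

There are countably many triples $(a,\rho,\eta)$. For each of them, discard the null sets given by Theorem 3.1 and Lemma 3.2, and in case (b) also that of Lemma 3.3. Let $y$ be a remaining point and let $z$ be as in the statement.

*Step 2: choice of the triple.* Let $u\in S(y)$ be near $z$, let $w$ be a point of $z+L$ nearest to $u$, and put $\delta=\|u-w\|=d(u-z,L)$. Since $\|w-z\|\le2\|u-z\|$, (3.3) gives

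$$\delta\ge d(w,S(y))\ge\langle u^*,w-z\rangle-\varepsilon\|w-z\|\ge\langle u^*,u-z\rangle-\varepsilon\|u-z\|-2\delta.$$

So there is a rational $\rho\in\,]0,\varepsilon[$ such that

$$\langle u^*,u-z\rangle\le\varepsilon\|u-z\|+3d(u-z,L)\qquad\forall u\in S(y)\cap(z+\rho B_X).$$

In case (a) we also require that the calmness inequality (2.1) hold on $z+\rho B_X$. Set

$$\theta(u)=-\langle u^*,u-z\rangle+2\varepsilon\|u-z\|+3d(u-z,L)+2(\|u-z\|-\rho/4)^+.$$

Then $\theta(z)=0$ and

$$\theta(u)\ge\varepsilon\|u-z\|\qquad\text{if }u\in S(y)\text{ or }\|u-z\|\ge\rho.\tag{3.4}$$

Choose a rational $\eta\in\,]0,\varepsilon\rho/200]$ and $a\in D$ with $\|a-z\|\le\eta$, and consider the corresponding $p$ and its marginal function $m$. Replacing $z$ by $a$ changes $\theta$ by at most $8\eta$, the square roots contribute at most $5\eta$, and $0\le\psi\le\eta$. Therefore

$$|p-\theta|\le14\eta\quad\text{on }X.\tag{3.5}$$

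*Step 3: the marginal function.* By Step 1, $p$ attains its minimum over $S(y)$ at some $x$. By (3.5), $m(y)=p(x)\le p(z)\le14\eta$. By (3.4), $\varepsilon\|x-z\|\le\theta(x)\le28\eta$. Consequently $\|x-z\|<\varepsilon$ and $\|x-a\|<\rho/4$.

In case (b), Lemma 3.3 gives $k\ge9$ with $m_k(y)=m(y)$. In case (a), let $v\in Y$ and $u\in S(v)$. If $\|u-z\|\ge\rho$, then $p(u)\ge\varepsilon\rho-14\eta\ge m(y)$. Otherwise,

$$p(u)\ge m(y)-9\,d(u,S(y))\ge m(y)-9\kappa\|v-y\|.$$

Hence $m_k(y)=m(y)$ for $k=9\kappa$.

*Step 4: the subgradient.* The last term of $\varphi$ vanishes near $x$. The function $(\|\cdot-a\|^2+\eta^2)^{1/2}$ has a derivative $e^*\in B_{X^*}$ at $x$.

Let $w$ be a point of $L$ nearest to $x-a$. The function $(\|\cdot-a-w\|^2+\eta^2)^{1/2}$ majorizes $(d(\cdot-a,L)^2+\eta^2)^{1/2}$ and agrees with it at $x$. Its derivative $l^*\in B_{X^*}$ at $x$ vanishes on $L$, because $x$ minimizes this function on $x+L$.

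Finally, pick $s^*\in\partial^-(-\psi)(x)$, so that $\|s^*\|\le\eta<\varepsilon$. Then

$$x^*=u^*-2\varepsilon e^*-3l^*+s^*\in\partial^-(-p)(x),$$

and $x^*$ satisfies the required estimates. Lemma 3.2 provides $y^*$. If the norm is Fréchet differentiable, all these subgradients can be taken in the Fréchet sense. ∎

The following theorem says that, for almost every $y$, normals to the section $S(y)$ are approximated by normals to $G$ taken at points of *the same section*.

**THEOREM 3.5.** *For $\mu$-almost every $y$, the following assertions hold at every $x\in S(y)$.*

(i) *If $S$ is calm at $(y,x)$, there is $\lambda>0$ such that for every $x^*\in\partial_Ad(x,S(y))$ one can find sequences satisfying*

$$x_n\in S(y),\qquad x_n\to x,\qquad x_n^*\xrightarrow{w^*}x^*,\qquad(y_n^*,x_n^*)\in\lambda\,\partial^-d((y,x_n),G).$$

(ii) *If $S$ is monotone and $\mu$ is Gaussian, such sequences exist without calmness, with the last relation replaced by $(y_n^*,x_n^*)\in N^-(G,(y,x_n))$.*

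(iii) *If $\dim Y<\infty$ and $X^*$ is separable, then* (i) *also holds with $\partial_F$ in place of both $\partial_A$ and $\partial^-$, and with $\|x_n^*-x^*\|\to0$.*

*Proof.* By the remark following Theorem 2.1, we may suppose that the norm of $X$ is Gâteaux differentiable off the origin. Let $(L_n)$ be an increasing sequence of finite dimensional subspaces with dense union, and let $U^*$ be a countable weak-star dense subset of $B_{X^*}$. Discard the null sets of Lemma 3.4 for all the data $u^*\in U^*$, $\varepsilon=1/n$, $L=L_n$, with $n\ge2$.

Let $y$ be a remaining point and let $x^*\in\partial_Ad(x,S(y))$. Apply Theorem 2.1(a) with $L_n$ and $1/(4n)$ to obtain $z_n\in S(y)$ with $\|z_n-x\|<1/n$. Choose $u_n^*\in U^*$ with $\|u_n^*-x^*\|_{L_n}<1/(4n)$. Then

$$\langle u_n^*,h\rangle\le d^-d(\cdot,S(y))(z_n,h)+\frac3{4n}\|h\|\qquad\forall h\in L_n.$$

The distance function is Lipschitz and the unit sphere of $L_n$ is compact. So (3.3) holds for $z_n$, $u_n^*$, $L_n$ and $\varepsilon=1/n$.

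If $S$ is calm at $(y,x)$ with an integer constant $\kappa\geq 1$, it is calm at $(y,z_n)$ with the same constant for large $n$. In both (i) and (ii), Lemma 3.4 therefore yields $x_n$ and $(y_n^*,x_n^*)$ with

$$\|x_n-x\|<2/n,\qquad\|x_n^*\|\le7,\qquad\|x_n^*-x^*\|_{L_n}<4/n.$$

It follows that $x_n^*\to x^*$ in the weak-star topology. In (i) we may take $\lambda=9\kappa$.

For (iii), use a Fréchet differentiable norm, a countable norm-dense set $U^*\subset B_{X^*}$, and $L=X$. If $x^*\in\partial_Fd(x,S(y))$ and $\|u_n^*-x^*\|<1/(2n)$, then (3.3) holds with $z=x$ and $\varepsilon=1/n$. The conclusion follows from the last assertion of Lemma 3.4. ∎

## 4. INTERSECTION FORMULAE

Let $C_1$ and $C_2$ be nonempty closed subsets of $X$, and let $C(y)$ and $\Sigma(y,x)$ be given by (1.3). We apply Theorem 3.5 with $Y=X$ and

$$G=\{(y,x):x+y\in C_1,\ x\in C_2\},$$

so that $S(y)=C(y)$. Dini normals to this set split exactly.

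**LEMMA 4.1.** *If $x\in C(y)$ and $(y^*,x^*)\in\partial^-d((y,x),G)$, then*

$$y^*\in\partial^-d(x+y,C_1)\qquad\text{and}\qquad x^*-y^*\in2\,\partial^-d(x,C_2).$$

*Proof.* If $c_1\in C_1$ and $c_2\in C_2$, then $(c_1-c_2,c_2)\in G$. Hence, for all $(v,u)$,

$$d((v,u),G)\le d(u+v,C_1)+2\,d(u,C_2).$$

Use this inequality first at $(y+th,x)$ and then at $(y-th,x+th)$, divide by $t$, and let $t\downarrow0$. ∎

**THEOREM 4.2.** *Let $\mu$ be a Rademacher measure on $X$, for instance a Gaussian measure. For $\mu$-almost every $y$, and for every $x\in C(y)$ at which $C_1-y$ and $C_2$ satisfy the metric inequality, there is $k>0$ such that*

$$k^{-1}\partial_Ad(x,C(y))\subset\Sigma(y,x)\subset2\,\partial_Ad(x,C(y)).$$

*In particular,*

$$\hat N_G(C(y),x)=\bigcup_{\lambda>0}\lambda\limsup_{u\to x,\ u\in C(y)}[\partial^-d(u+y,C_1)+\partial^-d(u,C_2)].\tag{4.1}$$

*Proof.* Take $y$ outside the null set of Theorem 3.5. If $u\in C(v)$ is near $x$, the metric inequality gives

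$$d(u,C(y))\le a\,d(u+y,C_1)\le a\|v-y\|.$$

So $S$ is calm at $(y,x)$. Let $x^*\in\partial_Ad(x,C(y))$, and take $\lambda$ and the sequences of Theorem 3.5(i). By Lemma 4.1, and because $\partial^-d(x_n+y,C_1)$ is convex and contains $0$,

$$x_n^*=y_n^*+(x_n^*-y_n^*)\in2\lambda\,[\partial^-d(x_n+y,C_1)+\partial^-d(x_n,C_2)].$$

This proves the first inclusion with $k=2\lambda$.

Conversely, $d(\cdot+y,C_1)+d(\cdot,C_2)\le2\,d(\cdot,C(y))$, with equality on $C(y)$. For $u\in C(y)$ we thus have

$$\partial^-d(u+y,C_1)+\partial^-d(u,C_2)\subset2\,\partial^-d(u,C(y)).\tag{4.2}$$

The second inclusion follows from Theorem 2.1(b). ∎

*Remark.* By Theorem 2.1(b) and the weak-star sequential compactness of $B_{X^*}$,

$$\Sigma(y,x)\subset\partial_Ad(x+y,C_1)+\partial_Ad(x,C_2).$$

Thus Theorem 4.2 contains (1.1) for almost every translation, and it identifies the sums which actually occur.

**COROLLARY 4.3.** *Suppose that $C_1$ and $C_2$ are strongly $\hat\partial_G$-independent at $x_0$ in the sense of* [16], *or that they are independent at $x_0$ and $C_1$ is compactly epi-Lipschitzian there. Let $\mu$ be Gaussian. Then there is $r>0$ such that $d(x_0,C(y))=O(\|y\|)$ for $\|y\|<r$, and* (4.1) *holds for almost every such $y$ at all $x\in C(y)$ with $\|x-x_0\|<r$.*

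*Proof.* Under either hypothesis, [16, Proposition 4.1] provides $a,r>0$ such that

$$d(u,C(y))\le a\,d(u+y,C_1)\qquad\text{for }u\in C_2\cap(x_0+rB_X),\ y\in rB_X.$$

Taking $u=x_0$ gives the first assertion. By the triangle inequality, the metric inequality holds with constant $a+1$ at each of the points in question. Apply Theorem 4.2. ∎

We next remove the qualification condition. For $r\in\mathbb R$ write $C_1^r=\{u:d(u,C_1)\le r\}$.

**THEOREM 4.4.** *Let $\mu$ be a Gaussian measure on $X$.*

(i) *For almost every $y$, and for every $x\in C(y)$ such that $C_1$ is epi-Lipschitzian at $x+y$,*

$$\hat N_G(C(y),x)\subset\limsup_{u\to x,\ u\in C(y)}[N^-(C_1,u+y)+N^-(C_2,u)].\tag{4.3}$$

(ii) *Let $C_1$ and $C_2$ be arbitrary nonempty closed sets. For almost every pair $(r,y)\in\,]0,\infty[\,\times X$, with respect to the product of Lebesgue measure and $\mu$, inclusion* (4.3) *holds for the sets $C_1^r$ and $C_2$ at every point of $(C_1^r-y)\cap C_2$.*

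*Proof.* (i) Suppose first that $C_1+K\subset C_1$ for a convex cone $K$ with nonempty interior. Then $S$ is monotone, and (4.3) follows from Theorem 3.5(ii) and Lemma 4.1.

In general, let $C_1$ be epi-Lipschitzian at $c$, with data $h$ and $r$. After moving $h$ slightly and decreasing $r$, we may suppose that $0<r\le\|h\|/2$. Put $K=\bigcup_{t\ge0}t(h+rB_X)$. Let $U$ be the open ball with centre $c$ and radius $s<\min\{r,r\|h\|/4\}$, and set

$$D=\operatorname{cl}[(C_1\cap U)+K].$$

Then $D+K\subset D$. Suppose that $c'\in C_1\cap U$, $b\in B_X$, $t\geq 0$ and $c'+t(h+rb)\in U$. Then $t\|h\|/2\le2s$, so $t<r$, and this point belongs to $C_1$. Therefore $D\cap U=C_1\cap U$.

Countably many such balls $U$ cover the set of points at which $C_1$ is epi-Lipschitzian. Both sides of (4.3) depend only on $C_1$ near $x+y$. It is thus enough to apply the first case to each of the corresponding pairs $(D,C_2)$.

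(ii) Take $Y=\mathbb R\times X$, with the product of a Gaussian measure on $\mathbb R$ and $\mu$, and let

$$G'=\{((r,y),x):d(x+y,C_1)\le r,\ x\in C_2\}.$$

The associated multivalued function is monotone for the cone $\{(s,h):s\ge\|h\|\}$, so Theorem 3.5(ii) applies. Let $G_r$ be the set $G$ built from $C_1^r$ and $C_2$. Since $d(((r,v),u),G')\le d((v,u),G_r)$, deleting the real component of a Dini normal to $G'$ at $((r,y),u)$ leaves a Dini normal to $G_r$ at $(y,u)$. We conclude by Lemma 4.1. ∎

**COROLLARY 4.5.** *Let $X=\mathbb R^n$. For Lebesgue almost every $y$, the limiting normal cone to $C(y)$ is given by*

$$\hat N_G(C(y),x)=\limsup_{u\to x,\ u\in C(y)}[N^-(C_1,u+y)+N^-(C_2,u)]\tag{4.4}$$

*at every $x\in C(y)$ such that either the metric inequality holds at $x$, or $C_1$ is epi-Lipschitzian at $x+y$.*

*Proof.* One inclusion follows from Theorems 4.2 and 4.4. For the other, (4.2) shows that the sum in brackets lies in the Fréchet normal cone to $C(y)$ at $u$. The upper limit of these cones is the limiting normal cone. ∎

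## 5. SUM AND CHAIN RULES

We first restate Theorem 3.5 for functions.

**LEMMA 5.1.** *Let $\mu$ be a Rademacher measure on $Y$ and let $\Phi\colon Y\times X\to\,]-\infty,+\infty]$ be lower semicontinuous. Suppose that each point has a neighbourhood $V\times U$ on which, for some $\ell$,*

$$\Phi(w,u)\le\Phi(v,u)+\ell\|v-w\|\qquad(v,w\in V,\ u\in U).$$

*Then for $\mu$-almost every $y$, every $x$ with $\Phi(y,x)<+\infty$, and every $x^*\in\hat\partial_G\Phi(y,\cdot)(x)$, there are sequences such that*

$$x_n\to x,\quad\Phi(y,x_n)\to\Phi(y,x),\quad x_n^*\xrightarrow{w^*}x^*,\quad(y_n^*,x_n^*)\in\partial^-\Phi(y,x_n).$$

*If $\dim Y<\infty$ and $X^*$ is separable, the same holds with $\partial_F$ in place of $\hat\partial_G$ and $\partial^-$, and with norm convergence.*

*Proof.* Take $G=\operatorname{epi}\Phi\subset Y\times(X\times\mathbb R)$, so that $S(y)=\operatorname{epi}\Phi(y,\cdot)$. If $(u,t)\in S(v)$, with $v,y\in V$ and $u\in U$, then $(u,t+\ell\|v-y\|)\in S(y)$. Hence $S$ is calm at every point of $G$.

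Apply Theorem 3.5(i) to a positive multiple of $(x^*,-1)$. We obtain points $(x_n,t_n)\in S(y)$ converging to $(x,\Phi(y,x))$, and Dini normals $(v_n^*,u_n^*,-\beta_n)$ to $G$ at $(y,x_n,t_n)$, with $u_n^*\to x^*$ weak-star and $\beta_n\to1$.

A Dini normal is nonpositive on the contingent cone. For large $n$ we have $\beta_n>0$, and this forces $t_n=\Phi(y,x_n)$. The contingent cone to $G$ at that point is the epigraph of $d^-\Phi((y,x_n),\cdot)$. Therefore $\beta_n^{-1}(v_n^*,u_n^*)\in\partial^-\Phi(y,x_n)$.

For the last assertion, use Theorem 3.5(iii) in the same way, together with the fact that $x^*$ is a Fréchet subgradient exactly when $(x^*,-1)$ is a Fréchet normal to the epigraph. ∎

**THEOREM 5.2.** *For a Borel probability measure $\mu$ on $X$, the following assertions are equivalent:*

(i) *$\mu$ is a Rademacher measure.*

(ii) *Whenever $f\colon X\to\mathbb R$ is locally Lipschitz and $g\colon X\to\,]-\infty,+\infty]$ is lower semicontinuous, for $\mu$-almost every $y$ one has*

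$$\hat\partial_G(f(\cdot+y)+g)(x)\subset\limsup_{u\xrightarrow{g}x}\,[\partial^-f(u+y)+\partial^-g(u)]\qquad\forall x\in\operatorname{dom}g.\tag{5.1}$$

*In this case* (5.1) *is an equality if $g$ is locally Lipschitz or $\dim X<\infty$.*

*Proof.* (i) ⇒ (ii). Apply Lemma 5.1 to $\Phi(y,x)=f(x+y)+g(x)$. Let $(y^*,x^*)\in\partial^-\Phi(y,u)$. The directions $(h,0)$ give $y^*\in\partial^-f(u+y)$, and the directions $(-h,h)$ give $x^*-y^*\in\partial^-g(u)$. This proves (5.1).

The sum in brackets is contained in $\partial^-(f(\cdot+y)+g)(u)$. The reverse inclusion therefore follows from Theorem 2.1(b) when $g$ is locally Lipschitz, and from the definition of the limiting subdifferential when $\dim X<\infty$.

(ii) ⇒ (i). Let $f$ be Lipschitz and let $g$ be the indicator function of $\{0\}$. For $x=0$ the left-hand side of (5.1) contains $0$, so $\partial^-f(y)\ne\emptyset$ almost everywhere. The same is true of $-f$. Where both subdifferentials are nonempty, $f$ is Gâteaux differentiable. ∎

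*Remarks.* (1) By Rademacher's theorem and its converse, due to De Philippis and Rindler [6], the Rademacher measures on $\mathbb R^n$ are exactly the absolutely continuous probability measures. So (ii) characterizes absolute continuity.

(2) The Dini subdifferential cannot be replaced by the Fréchet subdifferential in (5.1) when $X=\ell_2$ and $\mu$ is Gaussian. Matoušek and Matoušková [19] constructed an equivalent norm $\nu$ on $\ell_2$ whose points of Fréchet differentiability form an Aronszajn null set, and hence a $\mu$-null set [21]. Take $f=-\nu$ and argue as in the last part of the proof.

Fréchet subgradients are available when only finitely many coordinates are perturbed.

**THEOREM 5.3.** *Let $F\colon X\to\mathbb R^m$ and $g\colon\mathbb R^m\to\mathbb R$ be locally Lipschitz, and put $h_y=g(F(\cdot)+y)$. For Lebesgue almost every $y\in\mathbb R^m$ and all $x\in X$,*

$$\partial_Ah_y(x)=\limsup_{u\to x}\ \bigcup_{y^*\in\partial^-g(F(u)+y)}\partial^-(y^*\circ F)(u).\tag{5.2}$$

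*If $X^*$ is separable, then for almost every $y$ and all $x$, each element of $\partial_Fh_y(x)$ is a norm limit of elements $x_n^*\in\partial_F(y_n^*\circ F)(x_n)$, where $x_n\to x$ and $y_n^*\in\partial_Fg(F(x_n)+y)$.*

*Proof.* Apply Lemma 5.1 to $\Phi(y,x)=g(F(x)+y)$, and let $(y^*,x^*)\in\partial^-\Phi(y,u)$. Clearly $y^*\in\partial^-g(F(u)+y)$.

Given $h\in X$, choose $t_n\downarrow0$ such that $w_n=t_n^{-1}(F(u+t_nh)-F(u))$ converges to some $w$ with $\langle y^*,w\rangle=d^-(y^*\circ F)(u,h)$. Since $\Phi(y-t_nw_n,u+t_nh)=\Phi(y,u)$, we get $\langle x^*,h\rangle\le\langle y^*,w\rangle$. Thus $x^*\in\partial^-(y^*\circ F)(u)$, which proves one inclusion in (5.2).

Conversely, every $y^*\in\partial^-g(F(u)+y)$ is a Fréchet subgradient of $g$, and $F$ is locally Lipschitz. Hence $\partial^-(y^*\circ F)(u)\subset\partial^-h_y(u)$, and Theorem 2.1(b) gives the other inclusion.

Finally, let $(y^*,x^*)\in\partial_F\Phi(y,u)$. Then $y^*\in\partial_Fg(F(u)+y)$. The identity $\Phi(y-F(u+h)+F(u),u+h)=\Phi(y,u)$ yields

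$$\langle x^*,h\rangle\le\langle y^*,F(u+h)-F(u)\rangle+o(\|h\|).$$

The last assertion now follows from the Fréchet part of Lemma 5.1. ∎

## 6. COMPARISON OF INTERSECTION FORMULAE

The following finite dimensional examples compare (1.1) with (4.1) and (4.4), and show that the features of our statements are needed. The first shows that the exceptional set cannot be removed.

**EXAMPLE 6.1.** Let $C_1=\{(s,t):t\ge-|s|\}$ and $C_2=\{0\}\times\mathbb R$. These sets are independent at the origin. We have $C(0)=\{0\}\times[0,\infty[$, whose normal cone at the origin is $\mathbb R\times\,]-\infty,0]$. But $N^-(C_1,u)=\{0\}$ for every $u\in C(0)$. For $y=0$ and $x=0$, the right-hand sides of (4.1) and (4.4) are therefore equal to $\mathbb R\times\{0\}$.

The upper limit in (4.4) cannot be applied to the two terms separately.

**EXAMPLE 6.2.** Let $K_j$, $j\ge1$, be nonempty closed nowhere dense subsets of $\mathbb R$ whose union has full measure. Define a Lipschitz function on $\mathbb R^2$ by

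$$f(s,t)=\min\{d(s,K_j),\,t-2j,\,2j+1-t\}\quad\text{if }t\in[2j,2j+1],\ j\ge1,$$

and $f=0$ elsewhere. Let $C_1=\operatorname{epi}f$ and $C_2=\{0\}\times\mathbb R^2$. All translates of these sets are independent at all their common points.

Let $y_1\in K_j$ and $x=(0,2j-y_2,-y_3)$. Since $f(y_1,\cdot)$ vanishes near $2j$,

$$\hat N_G(C(y),x)=\mathbb R\times\{0\}\times\,]-\infty,0].$$

On the other hand, $\nabla f=(0,1)$ at points arbitrarily close to $(y_1,2j)$, so $(0,1,-1)\in\hat N_G(C_1,x+y)$. Thus, for almost every $y$, the inclusion

$$\hat N_G(C(y),x)\subset\hat N_G(C_1,x+y)+\hat N_G(C_2,x)$$

is strict at some $x$, whereas (4.4) holds at every $x$.

Nor can the upper limit be omitted. In the next two examples $\gamma\colon\mathbb R^2\to\mathbb R$ is a $C^1$ function whose critical values contain a nondegenerate interval $I$, as constructed by Whitney [25].

**EXAMPLE 6.3.** In $\mathbb R^2\times\mathbb R\times\mathbb R$ let

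$$C_1=\{(q,s,t):t\ge-|s-\gamma(q)|\},\qquad C_2=\mathbb R^2\times\{0\}\times\mathbb R.$$

Again all translates are independent. Let $y=(y',y_3,y_4)$ with $y_3\in I$. Choose $q_0$ with $\gamma(q_0)=y_3$ and $\nabla\gamma(q_0)=0$, and put $x=(q_0-y',0,-y_4)$.

The function $q\mapsto-|y_3-\gamma(q)|$ has derivative zero at $q_0$, so $(0,0,-1)\in N^-(C(y),x)$. However, $N^-(C_1,x+y)=\{0\}$ and $N^-(C_2,x)=\{0\}\times\mathbb R\times\{0\}$. So the pointwise identity between Fréchet normal cones fails, at some point, for each translation in a set with nonempty interior.

Theorem 4.4 applies in situations where (1.1) is false.

**EXAMPLE 6.4.** Let $C_1=\operatorname{epi}\gamma$, which is epi-Lipschitzian, and $C_2=\mathbb R^2\times\{0\}$. The function $\gamma$ has only countably many local maximum values. Let $y=(y',y_3)$, where $y_3\in I$ is not one of them, and choose $q_0$ as above.

Then $q_0$ is a boundary point of $\{\gamma\le y_3\}$, so this set has a nonzero limiting normal $\xi$ at $q_0$. At $x=(q_0-y',0)$ we have $(\xi,0)\in\hat N_G(C(y),x)$, while

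$$\hat N_G(C_1,x+y)+\hat N_G(C_2,x)=\{0\}\times\mathbb R.$$

Hence (1.1) fails at some point for a set of translations of positive measure. Formula (4.4) nevertheless holds at all points for almost every translation.

Finally, "epi-Lipschitzian" cannot be weakened to "compactly epi-Lipschitzian" in Theorem 4.4(i), and the metric inequality cannot be dropped from Theorem 4.2.

**EXAMPLE 6.5.** Let $C_1=\{0\}\times\mathbb R$ and

$$C_2=(\mathbb R\times[0,\infty[)\cup\{(j4^{-n},-2^{-n}):j\in\mathbb Z,\ n\ge1\}.$$

Both sets are closed and, being finite dimensional, compactly epi-Lipschitzian. If $s=-y_1$ is not a dyadic rational, then $C(y)=\{s\}\times[0,\infty[$.

The contingent cone to $C_2$ at $x=(s,0)$ contains the upper half-plane and the vector $(0,-1)$. Hence $N^-(C_2,u)=\{0\}$ for all $u\in C(y)$. The right-hand side of (4.3) is then $\mathbb R\times\{0\}$, and it does not contain the normal $(0,-1)$ to $C(y)$ at $x$. Both (4.1) and (4.3) thus fail for almost every $y$.
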